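# A short convergence proof for the Holmberg–Tuy production-transportation algorithm, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holmberg and Tuy gave a branch and bound method for a transportation problem with convex demand penalties and nondecreasing concave production costs that may jump at the origin. We give a short proof of its convergence under their assumptions, which include a finite slope of the penalties at zero. Each subdivision lowers a nonnegative potential by at least the current linearization error. It follows that the method is finite for every positive tolerance, with an explicit bound, and that for tolerance zero every cluster point of the incumbents is optimal. The published theorem also asserts that every cluster point of the selected subproblem solutions is optimal. We prove this along nested rectangles, and show that without such a restriction it is false, however ties are broken.

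**Key words.** transportation – d.c. functions – fixed charges – branch-and-bound – convergence

## 1. Introduction

Economies of scale make production costs concave, while uncertain demand leads to convex expected penalties. Holmberg and Tuy [2] combined the two in one transportation model. Their method replaces each production cost by its chord over a rectangle, solves the resulting convex problem, and cuts the rectangle at the solution found.

Their main result, Theorem 1 of [2], makes three assertions:

- (A) For a tolerance $\varepsilon>0$ the method is finite.
- (B) In an infinite run with $\varepsilon=0$, every cluster point of the incumbents $z^k$ is optimal.
- (C) In such a run, every cluster point of the subproblem solutions $\bar z^k$ of the selected rectangles is optimal.

There are two obstacles to a proof. The rectangles need not shrink to points, and a fixed charge makes the cost discontinuous. In [2] the first is met by a study of convergent subsequences, and the second by a lemma that keeps their limits away from the discontinuity.

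In this paper both are removed by one inequality, which shows that the linearization errors along any branch of the search tree have a bounded sum. This gives (A) and (B) in full, together with explicit estimates. It also gives (C) along nested sequences, which is the case that the argument in [2] covers. We do not prove (C) as printed, because it is false.

Sections 2 and 3 recall the problem and the method, and section 4 contains the proof. Section 5 compares it with earlier arguments. The counterexamples to (C) are in section 6, and section 7 concludes. No result of [2] is used.

## 2. The problem

Let $x_{ij}$ be the flow from supply point $i=1,\dots,m$ to demand point $j=1,\dots,n$, at unit cost $c_{ij}$. With $z_i$ for production and $y_j$ for delivery, the problem is

$$
\begin{aligned}
v^*=\min\ & cx+\sum_j f_j(y_j)+\sum_i g_i(z_i)\\
\text{s.t. }& \sum_i x_{ij}=y_j,\quad \sum_j x_{ij}=z_i,\quad 0\le z_i\le S_i,\quad x_{ij}\ge0\quad\forall i,j .
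\end{aligned}\qquad[\mathrm P]
$$

Each $g_i$ is concave, nondecreasing and lower semicontinuous, with $g_i(0)=0$. Each $f_j$ is convex and continuous on $[0,\infty)$, and for some constant $\xi_j$,

$$f_j(y-t)-f_j(y)\le \xi_j t\qquad(0\le t\le y).\tag{1}$$

For the expected holding and shortage costs of [2], $\xi_j$ is the unit shortage cost. For any other differentiable convex penalty on $[0,\infty)$ one can take $\xi_j=-f_j'(0)$. Inequality (1) is also used in [2], and it cannot be dropped (Remark 2).

## 3. Solution method

For $z\in\Omega=[0,S]$, let $\varphi(z)$ be the least value of $cx+\sum_j f_j(y_j)$ over the flows with production $z$. Put $g(z)=\sum_i g_i(z_i)$ and $F=\varphi+g$. Then [P] amounts to

$$v^*=\min\{F(z):z\in\Omega\}.\qquad[\mathrm P^*]$$

The sublevel sets of $F$ are projections of the compact sublevel sets of [P], so $F$ is lower semicontinuous.

For a rectangle $M=[p,q]\subset\Omega$, let $L_{M,i}$ be the affine function equal to $g_i$ at $p_i$ and $q_i$ (a constant if $p_i=q_i$), and let $L_M(z)=\sum_iL_{M,i}(z_i)$. The subproblem [CP($M$)] is [P] with $g$ replaced by $L_M$ and $z$ restricted to $M$. Let $\beta(M)$ be its value and $\bar z(M)$ the $z$-part of the optimal solution found. Concavity gives $L_M\le g$ on $M$, so

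$$\beta(M)=\varphi(\bar z(M))+L_M(\bar z(M))\le\min_{z\in M}F(z).\tag{2}$$

**Algorithm 1** ([2]). Fix $\varepsilon\ge0$ and a feasible starting point. Begin with a list consisting of one rectangle $M_1\subset\Omega$ that contains an optimal solution. For $k=1,2,\dots$:

(i) Solve [CP($M$)] for each new rectangle $M$. The incumbent $z^k$ is a point of least $F$-value among the starting point and all $\bar z(M)$ found so far.

(ii) Delete from the list every $M$ with $\beta(M)\ge F(z^k)-\varepsilon$. Stop if nothing is left. Otherwise select a rectangle $M_k$ with least $\beta$, and put $\bar z^k=\bar z(M_k)$.

(iii) Let $i_k$ attain the largest error
$$e_k=\max_i\{g_i(\bar z^k_i)-L_{M_k,i}(\bar z_i^k)\}.$$
Stop if $e_k=0$. Otherwise cut $M_k$ along $z_{i_k}=\bar z^k_{i_k}$ and replace it by the two parts, its *children*.

We record the usual bounds.

**Proposition 1.** *Whenever $M_k$ is selected, $\beta(M_k)\le v^*$ and*

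$$\varepsilon<F(z^k)-\beta(M_k)\le F(\bar z^k)-\beta(M_k)\le m e_k.\tag{3}$$

*Hence $e_k>0$, and the algorithm can stop only in step* (ii). *If it does, $F(z^k)\le v^*+\varepsilon$.*

*Proof.* The listed and the deleted rectangles cover $M_1$, so one of them, $M$, has $\beta(M)\le v^*$. If $M$ is listed, then $\beta(M_k)\le\beta(M)$. If $M$ has been deleted, then $F(z^k)-\varepsilon\le v^*$, which gives both $\beta(M_k)\le v^*$ and the last assertion. The three inequalities in (3) come from step (ii), step (i) and (2). □

## 4. Convergence

Choose $\pi\ge0$ with $\pi\ge\xi_j-c_{ij}$ for all $i,j$. Define the *potential* of $M=[p,q]$ by

$$\Phi(M)=\sum_{i=1}^m\big[g_i(q_i)-g_i(p_i)+\pi(q_i-p_i)\big].$$

It is nonnegative, and it does not increase when $M$ shrinks.

**Lemma 1.** *Each child $M'$ of $M_k$ satisfies $\Phi(M')\le\Phi(M_k)-e_k$.*

*Proof.* Write $M_k=[p,q]$, $i=i_k$, $w=\bar z_i^k$ and $L=L_{M_k,i}$, and let $s\ge0$ be the slope of $L$. Since $e_k>0$ we have $w>p_i\ge0$, so some $x_{ij}$ is positive in the solution of [CP($M_k$)]. Lowering $x_{ij}$, $y_j$ and $z_i$ by a small $t>0$ is feasible, and by (1) it changes the objective by at most $(\xi_j-c_{ij}-s)t$. Optimality therefore gives $s\le\pi$.

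As $g_i$ and $L$ are nondecreasing and agree at $p_i$ and $q_i$, the error $e_k=g_i(w)-L(w)$ satisfies

$$e_k\le g_i(w)-g_i(p_i)\qquad\text{and}\qquad e_k\le L(q_i)-L(w)\le\pi(q_i-w).$$

By the first inequality, raising $p_i$ to $w$ lowers $\Phi$ by at least $e_k$. By the second, so does lowering $q_i$ to $w$. □

A *chain* is a finite or infinite sequence $M_{k_1}\supset M_{k_2}\supset\cdots$ of selected rectangles, each a descendant of the one before.

**Theorem 1.** *Let the assumptions of section 2 hold, and put $C=m\Phi(M_1)$.*

(a) *If $\varepsilon>0$, Algorithm 1 stops after fewer than $2^{C/\varepsilon}$ subdivisions.*

(b) *If $\varepsilon=0$ and the algorithm does not stop, then $F(z^k)-v^*\le C/\log_2(k+1)$ for all $k$, and every cluster point of $\{z^k\}$ solves $[\mathrm P^*]$.*

(c) *In the situation of* (b) *there is an infinite chain, and for each infinite chain every cluster point of $\{\bar z^{k_r}\}$ solves $[\mathrm P^*]$.*

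*Proof.* Summing Lemma 1 along a chain gives

$$e_{k_1}+e_{k_2}+\cdots\le\Phi(M_1).\tag{4}$$

The selected rectangles $M_1,\dots,M_k$ form a binary tree with $k$ nodes, so they include a chain with at least $\log_2(k+1)$ members. By (4),

$$m\min_{l\le k}e_l\le \frac{C}{\log_2(k+1)}.\tag{5}$$

By Proposition 1 the left side exceeds $\varepsilon$, which proves (a). It is also at least $F(z^k)-v^*$, because $F(z^k)\le F(z^l)\le v^*+me_l$ for $l\le k$. Since $F$ is lower semicontinuous, this proves (b).

Finally, an infinite binary tree has an infinite path. Along any infinite chain, (4) gives $F(\bar z^{k_r})-v^*\le me_{k_r}\to0$, and lower semicontinuity proves (c). □

*Remark 1.* In (c) it is enough that the cut edges be nested, in the following sense: all $i_{k_r}$ equal one index $i$, and each cut edge lies in one of the two parts of the preceding one. Indeed, (4) then follows by summing the decreases of the $i$th term of $\Phi$ alone.

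*Remark 2.* Without (1) even finiteness fails. Take $m=n=1$, $c=0$, $M_1=\Omega=[0,1/9]$, $f(y)=-2\sqrt y$ and $g(t)=1$ for $t>0$, and start from $z=1/9$. Then $\bar z([0,b])=b^2$ and $\beta([0,b])=-b$. Every point found is positive and has $F\ge1/3$. So for $\varepsilon\le1/3$ the interval containing $0$ is never deleted.

## 5. Relations to previously known proofs

I. The closest argument is that of Holmberg and Tuy [2]. The reduction of a flow in Lemma 1, and the constant $\pi$, are adapted from their Lemma 1. They apply this device to edges that begin at $0$, in order to show that the cut points converge to a point of continuity. They then show that this limit is an endpoint of the limiting edge, and conclude by continuity that the errors vanish.

Here the device is applied to every cut edge, and monotonicity turns it directly into a decrease of $\Phi$. Estimates (4) and (5) need no limits, no continuity of $g$ and no separate case for fixed charges.

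The proof in [2] starts from an arbitrary convergent subsequence of $\{\bar z^k\}$ and takes its cut edges to be nested as in Remark 1. Such a subsequence may, however, take each of its terms from a different branch of the tree. This is how (C) fails.

II. Rectangular branching at the relaxed solution, in the coordinate of largest error, goes back to Falk and Soland [1]. Soland [5] applied the approach to facility location with concave costs. The customary proof for continuous costs, see [3], rests on nested sequences, compactness and continuity. Hübner, Gupte and Rebennack [4] prove convergence of a related method for lower semicontinuous piecewise linear costs.

Proposition 1 and the counting of nodes by depth are standard. Estimating a monotone function by its values at opposite corners of a rectangle is familiar from monotonic optimization [6]. We have not found the potential $\Phi$, or inequality (4), in earlier work.

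## 6. Illustrative examples

This section shows that (C) is false, and plays no part in the proof of Theorem 1. Throughout, $\varepsilon=0$ and the starting point is arbitrary.

**Proposition 2.** *Every generated rectangle $M$ with $\beta(M)<v^*$ is eventually selected.*

*Proof.* Such an $M$ is never deleted. If it were never selected, the run would be infinite, and (3) would give $me_k\ge v^*-\beta(M_k)\ge v^*-\beta(M)>0$ for all large $k$. As every $e_k$ is positive, this contradicts (5). □

**Example 1.** Let $m=n=2$, $M_1=\Omega=[0,1]^2$, $g_1(t)=g_2(t)=2t-t^2$, $c_{11}=c_{22}=0$ and $c_{12}=c_{21}=5$. The first demand is uniform on $[0,2]$, with unit holding and shortage costs 2. The second is uniform on $[1,2]$, with both unit costs 1. On $[0,1]$ the expected penalties are

$$f_1(y)=2-2y+y^2,\qquad f_2(y)=\tfrac32-y.$$

Since $|f_1'|\le2$ and $|f_2'|\le1$ everywhere, it always pays to move flow from an arc of cost 5 to the free arc with the same origin. Hence $\varphi(z)=f_1(z_1)+f_2(z_2)$ and

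$$F(z)=\tfrac72+z_2(1-z_2),\qquad v^*=\tfrac72 .$$

On $M=[a,b]\times[0,1]$ with $a<b$ we have

$$\varphi(z)+L_M(z)=\tfrac72-(z_1-a)(b-z_1).$$

So $\beta(M)<v^*$, and the minimizers are the points with $z_1=(a+b)/2$. Let step (i) return $z_2=0$ when $a=0$, and $z_2=1/2$ when $a>0$.

By Proposition 2 and induction, each $[0,2^{-r}]\times[0,1]$ is selected and bisected in the first coordinate. Its upper child is selected too, and has the solution $(3\cdot2^{-r-2},1/2)$. Thus $(0,1/2)$ is a cluster point of $\{\bar z^k\}$, although $F(0,1/2)=v^*+1/4$.

This already refutes (C), since [2] allows any optimal solution of a subproblem. The next example shows that no rule for breaking ties restores (C), even when the penalties are strictly convex on the feasible range.

**Example 2.** Let $m=n=3$ and $S=(3,3,2)$. Put $c_{ij}=0$ for $j\in\{i,3\}$ and $c_{ij}=11$ otherwise. With $D(t)=\operatorname{dist}(t,[1,2])^2$, let

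$$g_1(t)=g_2(t)=1+2t-D(t),\qquad g_3(t)=4t-t^2 .$$

Each demand is uniform on $[0,8]$, with unit shortage cost 10 and unit holding cost 54, so $f_j(y)=4y^2-10y+40$ on $[0,8]$. Since $\sum y_j=\sum z_i$, the objective of [P] is

$$110+cx+4\sum_j(y_j-1)^2-D(z_1)-D(z_2)+z_3(2-z_3).$$

By (1), an optimal solution uses no arc of cost 11. For $i=1,2$ it therefore has $y_i\le z_i\le y_i+y_3$, whence $D(z_i)\le2(y_i-1)^2+2(y_3-1)^2$. Thus $v^*=110$, attained at $z^*=(2,1,0)$, while $F(1,1,1)\ge111$. We choose $M_1$ so that $(1,1,1)$ is a cluster point of $\{\bar z^k\}$ in every run.

*The subproblems.* All rectangles below have third edge $[0,2]$. If $\ell_i$ is the chord of $D$ over the $i$th edge, the objective of the subproblem is

$$110+cx+4\sum_j(y_j-1)^2-\ell_1(z_1)-\ell_2(z_2).\tag{6}$$

Regard the slope $s_i$ of $-\ell_i$ as the price at supply point $i$, and put $s_3=0$. Suppose that all $|s_i|\le1$ and that one price is strictly lowest. If the bounds on $z$ are ignored, demand points 1 and 2 buy from supply points 1 and 2 respectively, and demand point 3 buys at the lowest price. The unique minimizer of (6) then has

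$$z_i=\begin{cases}2-s_i/4&\text{if $s_i$ is lowest}\\ 1-s_i/8&\text{otherwise}\end{cases}\ \ (i=1,2),\qquad z_3=\begin{cases}1&\text{if $s_3$ is lowest}\\0&\text{otherwise.}\end{cases}\tag{7}$$

For an edge $[1-a_i,2+b_i]$ with *margins* $a_i,b_i\in(0,10^{-4}]$, the price is $s_i=(a_i^2-b_i^2)/(1+a_i+b_i)$. Then $-b_i\le s_i\le a_i$, so the value $z_i$ in (7) lies in that edge.

*An infinite chain.* We construct positive numbers $u_l$ with $u_{l+1}\le u_l/10$, starting from $u_l=10^{-4-l}$ for $l=0,1,2,3$. Let $N_r$ be the rectangle with margins $u_r,\dots,u_{r+3}$, where $u_l$ serves as $b_1,a_1,b_2,a_2$ for $l\equiv0,1,2,3\pmod 4$ respectively. Take $M_1=N_0$, which contains $z^*$.

Suppose $N_r$ has been generated. It contains $z^*$, and $\ell_1,\ell_2>0$ on it, so $\beta(N_r)<110$ and $N_r$ is selected. Let its largest margin $u=u_r$ belong to edge $i$, and put $i'=3-i$. Then

$$0.9u^2\le|s_i|\le u^2,\qquad -u^2/100\le s_{i'}<0 .$$

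By (7), $\bar z_3=0$, and there are two cases.

- If $r$ is even, $s_i$ is lowest and $\bar z_i=2+u_{r+4}$, where we define $u_{r+4}=|s_i|/4$.
- If $r$ is odd, $s_i>0$ and $\bar z_i=1-u_{r+4}$, where we define $u_{r+4}=s_i/8$.

In both cases $u_r^2/10\le u_{r+4}\le u_r^2/4$. Hence $u_4\le u_3/10$, and for $r\ge1$ we get $u_{r+4}/u_{r+3}\le2.5(u_r/u_{r-1})^2<1/10$.

The error in coordinate $i$ is $\ell_i(\bar z_i)-D(\bar z_i)\ge u^2-u^3-u^4$. It is at most $u^2/100$ in coordinate $i'$, and zero in coordinate 3. So edge $i$ is cut, and one child is $N_{r+1}$.

*The side branches.* Fix $r\equiv3\pmod4$ and put $h=1-u_{r+4}$. For $b\in\{u_{r+1},u_{r+5}\}$ and $1-u_r\le t<h$, let

$$R(b,t)=[1-u_{r+2},\,2+b]\times[t,h]\times[0,2].$$

The other child of $N_r$ is $R(u_{r+1},1-u_r)$. Evaluating (6) at the diagonal flow with $y=z=(1,h,1)$ gives

$$\beta(R(b,t))\le110+4u_{r+4}^2-\tfrac12u_{r+2}^2<110 .$$

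So each $R(b,t)$ that is generated is also selected.

To solve its subproblem, fix any $z_2\in[t,h]$. The price at supply point 2 now contributes only a constant, so we may replace it by $s_2=8(1-z_2)\in(0,1)$. For this price (7) reproduces the fixed $z_2$, and therefore gives the unique optimal $z_1$ and $z_3$.

- If $b=u_{r+1}$, the first edge is that of $N_{r+1}$ and $s_1<0$. So $\bar z_1=2+u_{r+5}$ and $\bar z_3=0$.
- If $b=u_{r+5}$, then $s_1>0$. So $\bar z_1=1-s_1/8$ and $\bar z_3=1$.

Consequently $R(u_{r+1},t)$ is cut either in coordinate 2, giving a child $R(u_{r+1},t')$, or in coordinate 1, giving the child $R(u_{r+5},t)$. Its error in coordinate 1 is positive and independent of $t$, so by (4) the first alternative cannot repeat forever.

Hence some $R(u_{r+5},t)$ is selected for every $r\equiv3\pmod 4$. As $r\to\infty$, the solutions of these subproblems tend to the nonoptimal point $(1,1,1)$.

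## 7. Conclusions

For nondecreasing concave production costs and penalties satisfying (1), each subdivision in the Holmberg–Tuy method lowers $\Phi$ by at least the linearization error. This one fact gives finiteness for $\varepsilon>0$ and convergence of the incumbent values for $\varepsilon=0$, with fixed charges included.

Cluster points of the subproblem solutions are optimal along every chain, but need not be when the solutions come from different branches. The correction does not affect the use of the method, whose output is the incumbent.
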